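# A short proof of the Palm–Sommer capacities of sparsely coded recurrent networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove the capacity values found by Palm and Sommer for recurrent networks of $n$ binary neurons. The critical pattern capacity is $\ln 2$ bits per synapse for the clipped Hebb rule and $1/(2\ln 2)$ for the Hebb rule, and the information capacity is half as large in each case. The patterns are random with exactly $k$ active neurons, where $c\ln n\le k\le n^{o(1)}$, and the self-couplings are constant. As in the original calculation, the quality criteria are evaluated on the error probabilities. One exponential inequality and a covering argument serve both rules. Neither independence of the synapses nor a Gaussian approximation is assumed.

## 1. Introduction

At what load does a Hebbian network cease to hold its memories as fixed points? At what load does it acquire so many other fixed points that the memories can no longer be picked out? Palm and Sommer [1] found that, for sparse patterns, the second load is half the first. They treat the two learning rules separately and take the synapses to be asymptotically independent. For the Hebb rule they also use Gaussian tails and a block partition of the synaptic matrix.

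Two observations make these steps unnecessary. First, the quality criterion depends only on the exponential order of the mean number of fixed points, so a crude count suffices. Second, the harmful dependence between synapses comes from stored patterns that overlap heavily with the tested state. A few of them, chosen greedily, cover a part of the state that is cheap to describe. The remaining neurons obey an ordinary Chernoff bound. Its exponent is halved because a synapse can feed two of them.

Section 2 states the theorem, and section 3 simplifies the criteria. Section 4 proves the theorem, using three propositions established in appendix 1. Section 5 relates the proof to earlier work.

### 1.1. The model

We identify a state with its set of active neurons. Let $\mathcal M_k$ be the set of the $N=\binom nk$ states of size $k$. The patterns $\xi^1,\dots,\xi^M$ are independent and uniform in $\mathcal M_k$, and $\mathcal S$ is the set they form. For $i\ne j$,

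$$c_{ij}=g\big(\#\{\mu: i,j\in\xi^\mu\}\big),\qquad g(z)=\begin{cases}z&\text{Hebb rule,}\\ \min(z,1)&\text{clipped Hebb rule.}\end{cases}\tag{1.1}$$

We put $c_{jj}=1$. For the clipped rule this is the learned value, except with the negligible probability $\exp(-n^{1-o(1)})$. For the Hebb rule the learned diagonal, about $Mk/n$, would swamp all other input, and it is absent from the estimates of [1] as well.

In state $x$, neuron $j$ *fires* if $h_j=\sum_{i\in x}c_{ij}\ge\Theta$. We may take $\Theta$ to be an integer. The set $\mathcal F$ of fixed points consists of those $x\in\mathcal M_k$ in which exactly the neurons of $x$ fire.

Write $L=\ln n$. Throughout, $n\to\infty$ and

$$k\ge cL\ \text{ for some constant }c>0,\qquad \ln k=o(L),\qquad MkL/n^2\to\alpha\in(0,\infty).\tag{1.2}$$

In particular $\ln N\sim kL$. This range contains both regimes of [1]. There the clipped rule has $k=aL$. The calculation for the Hebb rule replaces $\ln(n/k)$ by $L$ and uses Gaussian tails, which corresponds to (1.2) with $k/L\to\infty$.

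## 2. Capacities and quality criteria

The error probabilities are $p_{\rm um}=p[x\notin\mathcal F\mid x\in\mathcal S]$ and $p_{\rm ss}=p[x\in\mathcal F\mid x\notin\mathcal S]$. It is convenient to use the corresponding mean numbers

$$u=E\,\#(\mathcal S\setminus\mathcal F),\qquad v=E\,\#(\mathcal S\cap\mathcal F),\qquad f=E\,\#\mathcal F .$$

Thus $u+v\sim M$, $u\sim Mp_{\rm um}$ and $f-v\sim Np_{\rm ss}$. With $I$ the binary entropy in nats, the two information losses calculated in [1] are

$$I_{\rm um}=(N-f)\,I\Big(\frac u{N-f}\Big),\qquad I_{\rm ss}=f\,I\Big(\frac vf\Big).\tag{2.1}$$

*Criterion 1* is $I_{\rm um}=o(n^2)$. *Criterion 2* is $I_{\rm um}+I_{\rm ss}=o(n^2)$.

The stored information is $NI(M/N)\sim\alpha n^2$ nats, or $\alpha/\ln2$ bits per synapse. The *critical pattern capacity* $P$ is the supremum of $\alpha/\ln 2$ over all sequences $(k,M,\Theta)$ that satisfy (1.2) and criterion 1. The *information capacity* $C$ is the same supremum under criterion 2.

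**Theorem.** *For the model of section 1.1 in the range (1.2),*

$$P=\ln2,\qquad C=\tfrac12\ln 2\qquad\text{for the clipped Hebb rule,}$$

$$P=\frac1{2\ln2},\qquad C=\frac1{4\ln2}\qquad\text{for the Hebb rule.}$$

*The first two values are approached with $k$ proportional to $\ln n$. The last two are approached for every sequence $k=n^{o(1)}$ with $k/\ln n\to\infty$.*

## 3. Explicit form of the criteria

In the *Poisson model* the number of patterns is Poisson with mean $M$, so that the states are stored independent Poisson numbers of times. By proposition 1, passing to this model changes each of $u,v,f,N-f$ only by a factor $1+o(1)$ and a term $o(1)$.

Storing $x$ cannot lower the inputs $h_j$ for $j\in x$, and it leaves those for $j\notin x$ unchanged. In the Poisson model this gives $p[x\notin\mathcal F]\ge p_{\rm um}$. Hence $N-f\ge(p_{\rm um}-o(1))N$ in both models.

Now apply to (2.1) the elementary bounds

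$$y\ln(t/y)\le t\,I(y/t)\le y\ln(t/y)+y\qquad(0\le y\le t).$$

The upper bound gives $I_{\rm um}\le u\ln N+1$. Along any subsequence on which $p_{\rm um}$ is bounded away from zero, the lower bound gives $I_{\rm um}\ge(1-o(1))u\ln N$. Since $M\ln N\sim\alpha n^2$,

$$\text{criterion 1}\iff p_{\rm um}\to0.\tag{3.1}$$

In that case $v\sim M$, so $I_{\rm ss}=v\ln f+O(ML)=v\ln f+o(n^2)$. Therefore

$$\text{criterion 2}\iff p_{\rm um}\to0\ \text{ and }\ f\le N^{o(1)}.\tag{3.2}$$

The right-hand conditions hold in one model if and only if they hold in the other. From now on we work in the Poisson model.

## 4. Calculation of the capacities

The mean number of patterns containing a given pair of neurons is

$$\lambda=M\frac{k(k-1)}{n(n-1)}\sim\frac{\alpha k}L .$$

It is bounded away from zero and is $o(k)$. Let $Z$ denote a Poisson variable with mean $\lambda$.

Given a set $V$ of neurons, sort the stored patterns by their intersection with $V$. The resulting counts are independent Poisson variables. Let $Z_{ij}$ count the patterns whose intersection is $\{i,j\}$, and let $K_t$ count those whose intersection has size $t$. Union bounds give

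$$(1-k|V|/n)\,\lambda\le EZ_{ij}\le\lambda,\qquad EK_t\le M(k|V|/n)^t.\tag{4.1}$$

We also use the standard Chernoff bound for a Poisson or binomial variable $X$. If $EX=O(k\lambda)$ and $\varepsilon>0$ is fixed, then

$$p\big[|X-EX|\ge\varepsilon k\big]\le2\exp\Big(-\frac{\varepsilon^2k^2}{2(EX+\varepsilon k)}\Big)=o(1/k),\tag{4.2}$$

because $k/\lambda\sim L/\alpha$ and $\ln k=o(L)$.

**Active neurons of a memory state.** Condition on $x\in\mathcal S$. For the clipped rule, $h_j=k$ for all $j\in x$. For the Hebb rule take $V=x$. By (4.1), with probability $1-o(1)$ the state $x$ is stored once and no other pattern has three neurons in $x$. Then $h_j=k+\sum_{i\in x\setminus\{j\}}Z_{ij}$. So by (4.2), with probability $1-o(1)$,

$$|h_j-k(\lambda+1)|\le\varepsilon k\qquad\text{for all }j\in x.\tag{4.3}$$

**Sufficient conditions.** Choose $s>0$ with $s=O(L/k)$, and put

$$\Lambda(s)=\ln Ee^{sg(Z)},\qquad \gamma=\frac{s(\Theta-1)-k\Lambda(s)}L .$$

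Let $B\subseteq V$, with $|B|=m$ and $|V|\le k+1$. Let $c'$ be the matrix learned from only those patterns that have at most $\sqrt k$ neurons in $B$, and put

$$D_B=\sum_{j\in B}\ \sum_{i\in V\setminus\{j\}}c'_{ij}.$$

Proposition 2 shows that, for either rule,

$$p[D_B\ge m(\Theta-1)]\le\begin{cases}2n^{-\gamma}&m=1,\\ 2n^{-\gamma m/2}&m\ge2.\end{cases}\tag{4.4}$$

First take $j\notin x$, $B=\{j\}$ and $V=x\cup\{j\}$, so that $D_B=h_j$. Whether or not $x$ is stored, some neuron outside $x$ fires with probability at most $2n^{1-\gamma}$.

Next suppose $\gamma\ge2$, and take $V=x$. As long as some stored pattern covers more than $\sqrt k$ still uncovered neurons of $x$, select such a pattern. At most $\sqrt k$ patterns are selected. Let $B$ be the uncovered remainder. No stored pattern has more than $\sqrt k$ neurons in $B$, so $c'=c$. Thus $x\in\mathcal F$ implies that some $B\subseteq x$ has both of the following properties:

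(a) $x\setminus B$ is covered by at most $\sqrt k$ stored patterns that are disjoint from $B$;

(b) $D_B\ge m(\Theta-1)$, where $m=|B|$.

For fixed $B$ these events are independent, since (b) depends only on patterns that meet $B$. By (4.4), event (b) has probability at most $2n^{-m}$; this is trivially true for $m=0$ too.

The expected number of $l$-tuples of stored patterns covering $x\setminus B$ is at most $M^l(lk/n)^{k-m}$, as one sees by assigning each neuron to a pattern that covers it. Summing over $l\le\sqrt k$ bounds the probability of (a) by $kM^{\sqrt k}(k^2/n)^{k-m}$. There are $2^k$ sets $B$, and $N\le n^k$. Hence

$$f=N\,p[x\in\mathcal F]\le2^{k+1}k^{2k+1}M^{\sqrt k}=N^{o(1)}.$$

By (3.1) and (3.2) we have shown, for $r=1,2$:

> **(S)** Criterion $r$ holds if $\liminf\gamma>r$ and the neurons of a given memory state all fire with probability $1-o(1)$.

**Necessary conditions.** Let $H$ be a sum of $k$ independent copies of $g(Z)$, and put $e_{01}=p[H\ge\Theta]$. Let $Q$ be the probability that $k$ active neurons all fire when each unordered pair is joined by an independent copy of $g(Z)$ and $c_{jj}=1$. Proposition 3, combined with (3.1) and (3.2), gives:

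> **(N)** Criterion 1 implies $\ln(1/e_{01})\ge(1-o(1))L$. Criterion 2 implies $\ln(1/Q)\ge(1-o(1))kL$.

It remains to insert the two rules.

### 4.1. The clipped rule

Here $g(Z)$ equals one with probability $q=1-e^{-\lambda}$.

Take $k\sim aL$, $M\sim n^2\ln2/k^2$ and $\Theta=k$. Then $q\to\frac12$, $\alpha=(\ln2)/a$, and all neurons of a memory state fire. For fixed $s$,

$$\gamma=-\frac kL\ln\big(q+(1-q)e^{-s}\big)-\frac sL\ \to\ a\ln\frac2{1+e^{-s}} .$$

Taking $s$ large, (S) gives criterion $r$ whenever $a>r/\ln2$, that is, whenever $\alpha<(\ln2)^2/r$.

Conversely, let any sequence $(k,M,\Theta)$ satisfy criterion $r$. Then $\Theta\le k$ eventually, so $e_{01}\ge q^k$ and $Q\ge q^{k^2/2}$. By (N), $k\ln(1/q)\ge(r-o(1))L$. Multiplying by $\lambda/k$ gives

$$r\alpha-o(1)\le\ln q\,\ln(1-q)\le(\ln2)^2 .$$

For the last step, note that the product is symmetric about $q=\frac12$. Its derivative has the sign of $(1-q)\ln(1-q)-q\ln q$, which is concave on $[0,\frac12]$ and vanishes at both ends. So the maximum is at $q=\frac12$, and

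$$P=\ln2,\qquad C=\tfrac12\ln2.\tag{4.5}$$

### 4.2. The unclipped rule

Here $\Lambda(s)=\lambda(e^s-1)$. For fixed $\theta>0$ put

$$\varphi(\theta)=(\lambda+\theta)\ln\Big(1+\frac\theta\lambda\Big)-\theta=\int_0^\theta\ln\Big(1+\frac y\lambda\Big)\,dy\le\frac{\theta^2}{2\lambda}.$$

The bound is asymptotically exact when $\lambda\to\infty$.

Let $k/L\to\infty$, $0<\theta<1$ and $\Theta=k(\lambda+\theta)+o(k)$. By (4.3) the neurons of a memory state all fire with probability $1-o(1)$. The choice $s=\ln(1+\theta/\lambda)$ gives

$$\gamma=k\varphi(\theta)/L+o(1)\to\theta^2/(2\alpha).$$

By (S), criterion $r$ holds if $\alpha<\theta^2/(2r)$. Thus every $\alpha<1/(2r)$ is attained.

Conversely, let any sequence $(k,M,\Theta)$ satisfy criterion $r$, and fix $\theta>1$. By (4.3), eventually $\Theta\le k(\lambda+\frac{1+\theta}2)$. For $1\le d\le k^2$, Stirling's formula shows that a Poisson variable with mean $d\lambda$ takes the value $t=\lceil d(\lambda+\theta)\rceil$ with probability at least $\exp(-d\varphi(\theta)-O(\ln k))$.

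With $d=k$ this is a lower bound on $e_{01}$. With $d=\binom k2$ it applies to the sum of all synapses in the definition of $Q$. Given that this sum equals $t$, each off-diagonal row sum is binomial with parameters $t$ and $2/k$, and has mean $k(\lambda+\theta)-o(k)$. By (4.2), all $k$ neurons then fire with probability $1-o(1)$. Consequently

$$\ln(1/e_{01})\le k\varphi(\theta)+o(L),\qquad \ln(1/Q)\le\tfrac12k^2\varphi(\theta)+o(L).$$

Now (N) gives $r-o(1)\le k\varphi(\theta)/L\le\theta^2/(2\alpha)+o(1)$. Letting $\theta\downarrow1$ yields $\alpha\le1/(2r)$. Hence

$$P=\frac1{2\ln2},\qquad C=\frac1{4\ln2},\tag{4.6}$$

which completes the proof of the theorem. □

## 5. Discussion

### 5.1. The critical pattern capacity

The value $\ln2$ goes back to Willshaw *et al* [2] and Palm [3]. The value $1/(2\ln2)$ appears in the work of Tsodyks and Feigelman [4] and of Nadal and Toulouse [5].

Gripon *et al* [6] proved stability bounds for both rules by exponential moments, including a sharp threshold for the clipped rule with winner-take-all retrieval. Their patterns have independent coordinates and mean activity $\ln n$, and they point to the loss of independence as the obstacle for fixed activity. Löwe and Vermet [7] treat higher-order interactions for the same ensemble. Fixed activity causes no difficulty in the present proof, where independence comes from sorting the patterns by their intersection with $V$.

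### 5.2. The information capacity

The values of $C$, and their origin in the $k^2/2$ distinct synapses of a state, are due to Palm and Sommer [1]. They deduce criterion 2 from the condition $Np_{\rm ss}=o(n^2)$. Equation (3.2) shows that much less is needed, and we neither use nor prove that condition. This slack pays for the covering step.

Some treatment of the dependence is unavoidable. Under the clipped rule, all synapses within $x$ equal one with probability at least $p[x\in\mathcal S]\sim M/N$. For $q\to\frac12$ and $a>2/\ln2$, this far exceeds the value $q^{k(k-1)/2}$ for independent synapses. For fixed $k$, the related problem of false cliques in the projection of a random hypergraph is studied by Bresler *et al* [8].

Poissonization, Chernoff bounds and greedy covering are standard devices. The convexity step in proposition 2 is an elementary case of Finner's inequality [9], and the resulting loss in the exponent is familiar from the read-$k$ tail bounds of Gavinsky *et al* [10].

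## Appendix 1

**Proposition 1.** *Let $A$ be an event determined by the stored patterns that meet a given state $x$, counted with multiplicity. Its probabilities in the original and the Poisson model satisfy $p_M[A]=(1+o(1))\,p_{\rm Poi}[A]+o(1/N)$.*

*Proof.* A pattern meets $x$ with probability $\beta=n^{-1+o(1)}$. The number $T$ of such patterns is binomial in one model and Poisson in the other, with mean $M\beta=n^{1+o(1)}$. Given $T$, the event $A$ has the same probability in both models.

By Chernoff's bound, $|T-M\beta|>n^{3/4}$ has probability at most $\exp(-n^{1/2-o(1)})=o(1/N)$ in both. For the remaining values $t$,

$$\frac{p_M[T=t]}{p_{\rm Poi}[T=t]}=\frac{p[\mathrm{Poisson}(M-M\beta)=M-t]}{p[\mathrm{Poisson}(M)=M]}.$$

Since $n^{3/4}=o(\sqrt M)$, Stirling's formula makes both numerator and denominator $(1+o(1))/\sqrt{2\pi M}$, uniformly in $t$. □

**Proposition 2.** *If $0<s=O(L/k)$, then for large $n$ inequality (4.4) holds for all nonempty $B\subseteq V$ with $|V|\le k+1$.*

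*Proof.* Put $\rho=\min(m,2)$ and $w_{ij}=|\{i,j\}\cap B|\le\rho$. Summing over unordered pairs in $V$, we have $\sum w_{ij}\le mk$. Both rules satisfy $g(y+z)\le g(y)+z$, so a retained pattern with $t$ neurons in $V$ adds at most $t\sqrt k$ to $D_B$. Hence

$$D_B\le\sum w_{ij}\,g(Z_{ij})+\sqrt k\sum_{t\ge3}tK_t ,$$

and all terms on the right are independent. Since $\Lambda$ is convex with $\Lambda(0)=0$, we have $\Lambda(sw_{ij}/\rho)\le\Lambda(s)w_{ij}/\rho$. With (4.1) this gives

$$\ln Ee^{sD_B/\rho}\le\frac{mk}\rho\Lambda(s)+M\sum_{t\ge3}\Big(\frac{k(k+1)e^{s\sqrt k}}n\Big)^t .$$

The last term is $n^{-1+o(1)}$, because $M=n^{2-o(1)}$ and $s\sqrt k=o(L)$. Markov's inequality yields $p[D_B\ge m(\Theta-1)]\le2n^{-\gamma m/\rho}$. □

**Proposition 3.** *If $p_{\rm um}\to0$, then*

*(i) $e_{01}\le n^{-1+o(1)}$;*

*(ii) $p[x\in\mathcal F]\ge(1-o(1))Q-o(1/N)$.*

*Proof.* Suppose $|V|=O(n^{1-\varepsilon})$ for a fixed $\varepsilon\in(0,1)$. Compare at most $k^2$ of the counts $Z_{ij}$ with independent copies of $Z$. The copies have sum above $k^4$ with probability at most $e^{-k^4}=o(1/N)$. By (4.1), every outcome with sum at most $k^4$ is at least $(1-k|V|/n)^{k^4}=1-o(1)$ times as likely for the counts as for the copies. So for any set $A$ of outcomes,

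$$p[\text{counts lie in }A\text{ and have sum}\le k^4]\ge(1-o(1))\,p[\text{copies lie in }A]-o(1/N).\tag{A.1}$$

Also, the inputs outside $x$ are independent of whether $x$ is stored. So some neuron outside $x$ fires with probability at most $p_{\rm um}$.

(i) Take a set $J$ of $\lfloor n^{1-\varepsilon}\rfloor$ neurons outside $x$, and let $V=x\cup J$. The events $\sum_{i\in x}g(Z_{ij})\ge\Theta$, for $j\in J$, are independent, and each makes its neuron fire. By (A.1), each has probability at least $(1-o(1))e_{01}-o(1/N)$. Their union has probability $o(1)$, so $|J|e_{01}\to0$. Since $\varepsilon$ is arbitrary, (i) follows.

(ii) Stability forces $\Theta\le k$ for the clipped rule and, by (4.3), $\Theta\le k(\lambda+2)$ for the Hebb rule. In these two cases $H$ is binomial and Poisson respectively. For $0\le t<\Theta$, the ratio $p[H=t+1]/p[H=t]$ is accordingly at least $q/k$ or $\lambda/(\lambda+2)$. By (i),

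$$p[H\ge\Theta-2]=O(k^2)\,e_{01}\le n^{-1+o(1)}.\tag{A.2}$$

Take $V=x$, and call a pattern *inner* if it has at least two neurons in $x$. Let $G$ be the event that:

- the $Z_{ij}$ have sum at most $k^4$ and suffice to make all neurons of $x$ fire;
- no pattern has three or more neurons in $x$;
- the inner patterns are pairwise disjoint outside $x$.

The first condition is estimated by (A.1). The second is independent of it and has probability $1-o(1)$ by (4.1). Given both, the outside parts are independent uniform $(k-2)$-sets, so the third fails with probability $O(k^{10}/n)$. Thus $p[G]\ge(1-o(1))Q-o(1/N)$.

Now condition on inner patterns for which $G$ holds. For $j\notin x$, let $h_j^\circ$ be the input computed from the other patterns alone. These inputs are independent of the inner patterns, and each is stochastically at most $H$. Since $h_j^\circ\le h_j$, they are all below $\Theta$ with probability at least $1-p_{\rm um}$.

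The inner patterns raise at most $k^5$ of these inputs, each by at most $2$. By (A.2), the conditional probability of $x\notin\mathcal F$ is therefore at most $p_{\rm um}+k^5\,p[H\ge\Theta-2]=o(1)$. □

## References

[1] Palm G and Sommer F T 1992 Information capacity in recurrent McCulloch–Pitts networks with sparsely coded memory states *Network* **3** 177–86

[2] Willshaw D J, Buneman O P and Longuet-Higgins H C 1969 Non-holographic associative memory *Nature* **222** 960–2

[3] Palm G 1980 On associative memory *Biol. Cybern.* **36** 19–31

[4] Tsodyks M V and Feigelman M V 1988 The enhanced storage capacity in neural networks with low activity level *Europhys. Lett.* **6** 101–5

[5] Nadal J-P and Toulouse G 1990 Information storage in sparsely coded memory nets *Network* **1** 61–74

[6] Gripon V, Heusel J, Löwe M and Vermet F 2015 A comparative study of sparse associative memories, arXiv:1512.08892

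[7] Löwe M and Vermet F 2026 On associative neural networks for sparse patterns with large capacities, arXiv:2603.26217

[8] Bresler G, Guo C and Polyanskiy Y 2025 Thresholds for reconstruction of random hypergraphs from graph projections, arXiv:2502.08840

[9] Finner H 1992 A generalization of Hölder's inequality and some probability inequalities *Ann. Probab.* **20** 1893–901

[10] Gavinsky D, Lovett S, Saks M and Srinivasan S 2012 A tail bound for read-$k$ families of functions, arXiv:1205.1478
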